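# Lifting Indistinguishability

Claude

*Autonomous unpublished manuscript*

### When Security for Every Bounded Number of Sessions Extends to Polynomially Many

**Abstract.** A proof in the Bana-Comon logic covers a number of sessions that is arbitrary, but independent of the security parameter. Cryptographic definitions ask for polynomially many. We study this gap for protocols built from pairs and IND-CCA2 public-key encryption under honestly generated keys, against an active attacker who corrupts parties adaptively. We assume a *regular* implementation: messages are tagged, ciphertexts are unpredictable and reveal their public key, and lengths are additive.

We prove that if hidden keys and ciphertexts are nested to a bounded depth, then security for each fixed number of sessions implies security for polynomially many, however the former was proved. We also prove that, if perfectly correct IND-CCA2 encryption exists, the implication fails once the depth may grow at any unbounded, efficiently computable rate. The counterexample has no key cycle, and all its bounded instances are derivable from the usual axioms, including transitivity. Its corruptions reveal encryption coins as well as keys.

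## I. Introduction

A deployed protocol runs as many sessions as its attacker cares to start. Cryptographic definitions reflect this: the attacker is a probabilistic polynomial-time (PPT) machine, and the number of sessions may be any polynomial in the security parameter $\eta$. Proofs of such statements are hard to mechanize.

The logic of Bana and Comon [6] gives up some of this generality. An execution of fixed length is written as a vector of terms, and security becomes a formula $\vec u\sim\vec v$ to be derived from first-order axioms. No probability appears in the derivation. Koutsos [17] showed that derivability is decidable for a set of axioms expressing IND-CCA2 security, and the approach now underlies interactive and automatic provers [4], [15].

*a) Counting Sessions:* As noted in [17], these guarantees concern finitely many sessions. One can prove a formula for every number $q$ of steps, for instance by induction. This gives a negligible bound on the advantage for each constant $q$, but says nothing when $q$ grows with $\eta$. The bound read from a derivation is often exponential in $q$, because each case study adds the advantages of two branches.

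Some proofs can be rewritten to obtain better bounds [5]. We ask instead for which *protocols* the bounded guarantees imply the polynomial one.

*b) Contributions:* We work with the primitives of [17], and with implementations satisfying format and length conditions that we call regularity. Protocols may have state, else branches, arbitrarily many parties and adaptive corruptions. The *depth* of a protocol measures its chains of ciphertexts in which each one hides the next, or hides the secret key of the next. We prove two results.

- For protocols of bounded depth, security for every fixed number of steps is equivalent to security for polynomially many steps (Theorem 1).
- No unbounded, efficiently computable rate of growth of the depth can be allowed (Theorem 2). For each such rate, we give a protocol whose bounded instances are all derivable, and a regular IND-CCA2 implementation in which it is broken with overwhelming probability. We only assume that some perfectly correct IND-CCA2 scheme exists.

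*c) Game Transformations:* The first theorem does not inspect the given proofs. It extracts a combinatorial invariant from their conclusions, and builds a new sequence of games from it. At depth $D$, this sequence loses a factor $N^{O(D)}$, where $N$ bounds the size of the execution. The construction behind the second theorem shows that the exponent must be linear in $D$. At unbounded depth it yields an actual attack, which no better reduction can exclude.

*d) Scope and Limitations:* Protocols encrypt and decrypt only with keys they generated, although these keys may be corrupted. They do not test lengths, and they disclose encryption coins only to the attacker. Regular implementations are not key-private. The counterexample uses a contrived scheme, and corruptions that reveal coins. Its derivations use transitivity and unrestricted case studies, which belong to the axioms of [6] but not to the decidable set of [17].

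*e) Outline:* Sections II and III define the logic and the protocols. Section IV states the results. Sections V to VII prove the lifting theorem, and Section VIII gives the counterexample. Related works are discussed in Section IX.

## II. The Logic

### A. Syntax and Semantics

Terms are built from names, adversarial function symbols, and the symbols
$$\langle\_,\_\rangle,\ \pi_1,\ \pi_2,\ \mathsf{pk},\ \mathsf{sk},\ \{\_\}^{\_}_{\_},\ \mathsf{dec},\ \mathsf{eq},\ \mathsf{if\_then\_else\_},\ \mathsf{true},\ \mathsf{false},\ \mathbf 0 .$$
Names denote independent uniform strings of length $\eta$. The Booleans are the bits $1$ and $0$, and $\mathbf 0(x)$ is the string $0^{|x|}$. Adversarial symbols denote polynomial-time machines that share the attacker's random tape. The predicate $\sim$ is computational indistinguishability, for a distinguisher that also reads this tape. All algorithms receive $1^\eta$.

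An *implementation* interprets pairing, projections, key generation, encryption and decryption by deterministic polynomial-time algorithms such that
$$\pi_i(\langle x_1,x_2\rangle)=x_i,\qquad \mathsf{dec}(\{x\}^r_{\mathsf{pk}(k)},\mathsf{sk}(k))=x$$
for all $k,r\in\{0,1\}^\eta$. Conditions on implementations are only required for large $\eta$, and for strings shorter than $2^\eta$. A formula *holds* in an implementation if it is true for every interpretation of the adversarial symbols.

**Definition 1.** An implementation is *regular* if it satisfies the following.

- **(I1) Formats.** There are four disjoint, polynomial-time decidable sets of strings longer than $\eta$: pairs, public keys, secret keys and ciphertexts. The strings $\mathsf{pk}(k)$, $\mathsf{sk}(k)$ and $\{x\}^r_{\mathsf{pk}(k)}$ lie in the corresponding sets. The set of pairs is the image of pairing, and projections return $\mathsf{false}$ outside it.
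- **(I2) Keys.** A polynomial-time function $\mathrm{key}$ maps both $\mathsf{sk}(k)$ and $\{x\}^r_{\mathsf{pk}(k)}$ to $\mathsf{pk}(k)$. We have $\mathsf{dec}(w,\mathsf{sk}(k))=\mathsf{false}$ unless $w$ is a ciphertext and $\mathrm{key}(w)=\mathsf{pk}(k)$.
- **(I3) Lengths.** There are positive functions $\ell_{pk},\ell_{sk},\ell_{pair},\ell_{enc}$ of $\eta$ such that keys have lengths $\ell_{pk}$ and $\ell_{sk}$, and
$$|\langle x,y\rangle|=|x|+|y|+\ell_{pair},\qquad |\{x\}^r_{\mathsf{pk}(k)}|=|x|+\ell_{enc}.$$
Moreover, $\mathsf{dec}(w,\mathsf{sk}(k))$ is $\mathsf{false}$ or has length $|w|-\ell_{enc}$.
- **(I4) Unpredictability.** There is a negligible $\gamma$ such that $\Pr_k[\mathsf{pk}(k)=w]\le\gamma$ for all $w$, and $\Pr_r[\{x\}^r_{\mathsf{pk}(k)}=w]\le\gamma$ for all $k,x,w$.

Regular IND-CCA2 implementations exist if any IND-CCA2 implementation does. Section VIII constructs one.

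### B. Axioms

We write $\mathsf{Ax}$ for the axioms of [17]. They include symmetry, and rules to permute, drop and duplicate components. We recall the other rules in the form we need.

- **R** rewrites terms modulo the correctness equations and the laws of conditionals. In particular, a conditional can be pulled out of any context, a test can be resolved inside a branch of the same test, and a test with equal branches can be removed.
- **FA** infers $f(\vec u),\vec w\sim f(\vec v),\vec w'$ from $\vec u,\vec w\sim\vec v,\vec w'$, for $f\neq\mathbf 0$.
- **CS** is the following case study, where $b$ and $b'$ contain no conditional:
$$\frac{\vec w,b,(u_i)_i\sim\vec w',b',(u'_i)_i\qquad \vec w,b,(v_i)_i\sim\vec w',b',(v'_i)_i}{\vec w,(\mathsf{if}\ b\ \mathsf{then}\ u_i\ \mathsf{else}\ v_i)_i\sim\vec w',(\mathsf{if}\ b'\ \mathsf{then}\ u'_i\ \mathsf{else}\ v'_i)_i}$$
- **CCA2** contains the formulas $\vec w,\vec\alpha,\vec\delta\sim\vec w,\vec\alpha',\vec\delta'$ described next.

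In a CCA2 instance, $\alpha_j=\{u_j\}^{r_j}_{\mathsf{pk}(k)}$ and $\alpha'_j=\{v_j\}^{r_j}_{\mathsf{pk}(k)}$. The names $k,r_1,r_2,\dots$ are distinct and occur in no plaintext, and $u_j,v_j$ have equal lengths. The vector $\vec w$ consists of $\mathsf{pk}(k)$ and of other names.

Each $\delta$ is a *guarded decryption* of a term $x$, built from $\vec w$, $\vec\alpha$ and earlier $\delta$'s without further conditionals or $\mathbf 0$. It compares $x$ with each $\alpha_j$ occurring directly in $x$. It returns $\mathbf 0(\mathsf{dec}(x,\mathsf{sk}(k)))$ if a comparison succeeds, and $\mathsf{dec}(x,\mathsf{sk}(k))$ otherwise. The terms $\vec\delta'$ are built in the same way from $\vec\alpha'$.

Our only length axiom says that names, keys and nested encryptions of them keep their length when names are changed. It is valid in regular implementations.

We write $\mathsf{Ax}^+$ for $\mathsf{Ax}$ with transitivity, and with CS allowed on arbitrary $b,b'$. These axioms are sound in IND-CCA2 implementations satisfying the length axiom [6], [17].

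## III. Protocols

### A. Protocols and Their Formulas

**Definition 2.** A *protocol* is a deterministic machine that is not given $\eta$, and that handles messages only through registers. In each *step* it receives an input, executes instructions, and produces an output. An instruction can:

- draw a fresh name as a nonce;
- generate a key, by drawing a fresh name $k$ and storing $\mathsf{pk}(k)$ and $\mathsf{sk}(k)$;
- load a Boolean, form a pair, or apply a projection;
- encrypt with fresh coins, or decrypt, using a key that the protocol generated;
- compare two registers and branch on the result.

An output consists of a register and a possibly empty list of *openings*, encoded by nested pairs. The opening of a ciphertext $c=\{x\}^r_{\mathsf{pk}(k)}$ created by the protocol is the triple $(c,x,r)$. The running time of the first $q$ steps and the size of the terms in the registers are polynomial in $q$, whatever the outcomes of the tests. Here an input counts as one symbol.

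One machine runs all parties and sessions, and its inputs decide which of them moves. A corruption is a step that outputs secret keys, nonces and openings.

Following [6], the first $q$ steps of $P$ fold into a *frame* $\phi_q(P)=t_1,\dots,t_q$. The $i$-th input is $g_i(t_1,\dots,t_{i-1})$, for an adversarial symbol $g_i$. The term $t_i$ is the decision tree of the tests made so far, with the outputs of step $i$ at its leaves. The symbols $g_i$ can recompute the state of an attacker from its tape. Hence $\phi_q(P_0)\sim\phi_q(P_1)$ holds exactly when no PPT attacker distinguishes $P_0$ from $P_1$ in $q$ steps.

### B. Symbolic Executions

The *protocol items* are the nonces, public keys, secret keys and ciphertexts that the protocol creates. The *attacker items* are *junk* items, which have no structure, and *forged* ciphertexts. A *message* is a tree of pairs whose leaves are items or Booleans. Every ciphertext item has a key, which is a key of the protocol, and a plaintext, which is a message.

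A protocol runs on messages as follows. Each encryption creates a new item, and equality is identity of trees. Projecting a non-pair gives $\mathsf{false}$. Decryption with $k$ gives the plaintext of a ciphertext with key $k$, and $\mathsf{false}$ on anything else.

The *visible* items form the least set such that:

1. attacker items, leaves of output messages, and opened ciphertexts are visible;
2. if $\mathsf{sk}(k)$ or a ciphertext with key $k$ is visible, then so is $\mathsf{pk}(k)$;
3. the leaves of the plaintext of a readable ciphertext are visible.

A ciphertext is *readable* if it is forged, or opened, or visible together with its secret key.

In a *move*, the attacker introduces finitely many items, one after the other, and chooses the next input. The input and the forged plaintexts use only visible items, and forged ciphertexts use only keys whose public key is visible.

Condition (I3) gives each item a *formal length*. This is an integer linear form in $1,\eta,\ell_{pk},\ell_{sk},\ell_{pair},\ell_{enc}$, and in one variable for each junk item. We identify two forms when their difference has no junk variable and vanishes for all large $\eta$. Such differences span a subspace of $\mathbb Q^6$. By considering a basis, we find one $\eta_0$ beyond which they all vanish.

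We number the visible items in order of discovery, using a fixed traversal of the moves, outputs, public keys and readable plaintexts. The *view* lists the output messages and the opened ciphertexts. For each visible item, it also gives its type, its formal length, its public key if it has one, and its plaintext if it is readable. Items are replaced by their numbers throughout.

Moves are also written with numbers, so two executions with the same view allow the same moves. Two protocols are *symbolically equivalent* if every finite sequence of moves gives them the same view.

### C. Depth

**Definition 3.** A protocol has *depth at most $D$ over $q$ steps* if it labels keys and ciphertexts, as it creates them, with ranks in $\{1,\dots,D\}$ so that the following holds in every symbolic execution of $q$ steps. Whenever it creates a ciphertext $c$ with key $k$:

- $\mathrm{rank}(k)\le\mathrm{rank}(c)$;
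- every leaf of the plaintext that is a secret key or a ciphertext, and is not yet visible, has rank greater than $\mathrm{rank}(c)$.

The protocol has *bounded depth* if one $D$ works for all $q$.

Nonces and visible items are unconstrained. In particular, an attacker does not increase the depth by sending corrupted keys or old ciphertexts to be encrypted again. The Needham-Schroeder-Lowe protocol has depth $1$, with any number of agents, sessions and corruptions.

## IV. Main Results and Difficulties

**Theorem 1 (Lifting).** *Fix a regular IND-CCA2 implementation, and let $P_0,P_1$ be protocols of bounded depth. The following are equivalent:*

1. *$\phi_q(P_0)\sim\phi_q(P_1)$ holds for every $q$;*
2. *$P_0$ and $P_1$ are symbolically equivalent;*
3. *no PPT attacker, running as many steps as it wishes, distinguishes $P_0$ from $P_1$ with non-negligible advantage.*

Under these hypotheses, any sound method for proving the bounded formulas also proves polynomial security.

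**Theorem 2 (Failure of lifting).** *Assume that an IND-CCA2 implementation exists. Let $d:\mathbb N\to\{3,4,\dots\}$ be non-decreasing, unbounded, and computable in time polynomial in its argument. There are protocols $P_0,P_1$, of depth at most $d(q)$ over $q$ steps for every $q$, such that:*

1. *$\phi_q(P_0)\sim\phi_q(P_1)$ is derivable in $\mathsf{Ax}^+$ for every $q$;*
2. *in some regular IND-CCA2 implementation, a PPT attacker distinguishes $P_0$ from $P_1$ with advantage $1-\mathrm{negl}(\eta)$.*

*a) Formats:* Some assumption on the implementation is necessary, even for $\mathsf{Ax}$ and at depth $1$. This follows from the folklore idea of leaking one bit per session.

**Example 1.** Take an IND-CCA2 implementation in which pairs start with $0$ and ciphertexts with $1$. On a string $1\beta y$, where $\beta$ is a bit, let $\pi_1$ return $\beta$ and $\pi_2$ return $1y$.

The protocol $P_b$ first publishes two nonces $s_0,s_1$, and stores $\alpha=\{s_b\}^r_{\mathsf{pk}(k)}$. At step $i+2$, it tests whether $\pi_1(\pi_2^i(\alpha))$ is $\mathsf{true}$. It outputs the resulting Boolean, together with the decryption of its input.

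Apply CS to these tests. In each branch, $\alpha$ occurs only in the tests themselves, so no decryption needs a guard. FA and one CCA2 instance close the branch. Every bounded formula is therefore derivable in $\mathsf{Ax}$. Yet a PPT attacker reads $\alpha$ bit by bit and has it decrypted.

*b) Adaptivity:* When a reduction produces a ciphertext, it does not know whether that ciphertext will later become readable. It cannot afford to guess all future corruptions.

*c) Renaming:* The correspondence between the two sides is also chosen adaptively. Suppose that the left side encrypts one nonce $n$ under two keys, while the right side encrypts distinct nonces $n_1,n_2$. If either key may be corrupted, but not both, then $n$ corresponds to $n_1$ or to $n_2$ according to a later choice. A derivation picks a different renaming in each branch. A single reduction has to deal with all of them.

*d) Proof Sketch:* Section V shows that a symbolic difference gives an attack of constant length. Section VI shows that unreadable plaintexts can be changed at a polynomial cost. Section VII handles renaming, by moving from each protocol to a common game indexed by couples of left and right objects.

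## V. From Formulas to Symbolic Equivalence

In Sections V to VII, the implementation is regular and IND-CCA2.

An assignment of strings to the items of a symbolic execution extends to messages by pairing. We call it *faithful* if:

- protocol items are computed from their names and plaintexts by the implementation;
- distinct items have distinct values, and no such value is a pair or a Boolean;
- decrypting an attacker item with a protocol key $k$ gives the value of its plaintext if it is forged with key $k$, and $\mathsf{false}$ otherwise.

**Lemma 1.** *Under a faithful assignment, the concrete execution on the values of the inputs takes the same branches as the symbolic one. Its registers contain the values of the symbolic registers.*

*Proof.* We use induction on the instructions. Pairing is injective and no item has the value of a pair. Hence distinct messages have distinct values, which settles tests, and projections agree by (I1). Decryption of an attacker item agrees by assumption. On other messages it agrees by correctness, (I1), (I2) and the distinctness of public keys. ∎

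**Lemma 2.** *If $\phi_q(P_0)\sim\phi_q(P_1)$ holds for all $q$, then $P_0$ and $P_1$ are symbolically equivalent.*

*Proof.* Otherwise, take a shortest sequence of moves after which the views differ. We turn it into an attacker with a constant number of steps.

The attacker records a string for each numbered item. It realizes junk items by fresh random strings of length $\eta$, and forged ciphertexts by encrypting with fresh coins. It performs the traversal on the strings it receives: it splits pairs, reads types from formats, applies $\mathrm{key}$, reads openings, and decrypts with the secret keys it has found.

By (I1), (I2) and (I4), the resulting assignment is faithful with overwhelming probability, on either side. By Lemma 1, the attacker then reconstructs the view, with actual lengths in place of formal ones. If the views differ in anything but lengths, it distinguishes the protocols.

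Otherwise, some numbered item has two formal lengths whose difference $\Delta$ is not identified with zero. Set all junk variables to $\eta$. If $\Delta$ is then non-zero for infinitely many $\eta$, the length of this item distinguishes the protocols for those $\eta$.

If not, some junk variable has a non-zero coefficient in $\Delta$. Realize that junk item by a fresh public key instead. The assignment remains faithful with overwhelming probability. Since $\ell_{pk}>\eta$, the difference is now non-zero for all large $\eta$. In every case, some formula fails. ∎

## VI. Hiding Under Adaptive Corruptions

### A. The Circuit Game

Fix a constant $D$. In the *circuit game*, an adversary adaptively creates *objects*: nonces, keys and *gates*. Keys and gates have ranks in $\{1,\dots,D\}$. The items of the game are the nonces, the gates, and the two halves of each key.

The *definition* of a gate $c$ consists of an existing key $k$ and a plaintext. The plaintext is a tree of pairs whose leaves are existing items or literal strings. We require that $\mathrm{rank}(k)\le\mathrm{rank}(c)$, and that every leaf which is a gate or a secret key has rank greater than $\mathrm{rank}(c)$.

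The challenger draws the nonces and keys, and computes each gate with fresh coins. Creating an object returns nothing. The other commands are:

- $\mathrm{show}(x)$, which returns the value of the item $x$;
- $\mathrm{open}(c)$, which returns the value and the coins of the gate $c$;
- $\mathrm{decrypt}(k,w)$, which refuses if $w$ is the value of a visible gate, and otherwise returns $\mathsf{dec}(w,\mathsf{sk}(k))$.

These commands make $x$, $c$ and $\mathsf{pk}(k)$ visible, respectively. Visibility is then closed under rules 2 and 3 of Section III-B.

In the *two-sided* game, the adversary gives each gate two definitions, numbered $0$ and $1$, with plaintexts of equal length. Game $b$ uses definitions $b$. A gate is *split* if its definitions differ.

A run is *$j$-admissible* if, at its end, every split gate has rank at most $j$, is not readable, and has the same key in both definitions if it is visible. Here visibility is computed from definitions $0$. The closure rules only inspect the keys of visible gates and the plaintexts of readable ones. In an admissible run, visibility is therefore the same for every mixture of the definitions.

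Let $p_b$ be the probability, in game $b$, that the run is $D$-admissible and the adversary outputs $1$.

**Lemma 3 (Hiding).** *For every PPT adversary, $|p_0-p_1|$ is negligible.*

**Lemma 4 (Guessing).** *In the circuit game, a PPT adversary has negligible probability of stopping with an invisible item and its value.*

### B. Proof of Lemmas 3 and 4

We use two routine devices, here and in Section VII. First, an adversary can monitor any event that depends only on its own view. It stops with output $0$ before issuing a command that rules the event out, and checks the event at the end. Thus $p_0-p_1$ can be split into cases. Second, a sum of polynomially many differences, indexed by an object or a hybrid, is handled by one adversary that draws the index at the start.

Let $N$ bound the number of commands. We first work in a *strict* game, which differs in two ways. Decryption refuses the value of every gate. There is also a command $\mathrm{test}(x,w)$, which tells whether $w$ is the value of $x$ and does not affect visibility.

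*a) Tests on Secret Keys:* A PPT machine given $\mathsf{pk}(k)$, a decryption oracle, and tests for $\mathsf{sk}(k)$ obtains a positive test with negligible probability.

Indeed, an IND-CCA2 adversary can run it and answer all tests negatively. It then requests a challenge on two random $\eta$-bit strings $x_0,x_1$, and outputs $1$ if a tested string decrypts the challenge to $x_1$. When $x_1$ is encrypted, this happens whenever the machine found $\mathsf{sk}(k)$. When $x_0$ is encrypted, it has probability at most $N2^{-\eta}$.

*b) Hiding in the Strict Game:* We prove the claim for $j$-admissible runs, by induction on $j$. For $j=0$, these runs have no split gate, so the two probabilities are equal.

Let $j\ge1$, and make the adversary output $0$ on runs that are not $j$-admissible. A hybrid argument over the gates, in order of creation, reduces to the case where only one gate $c$ may be split. Its index is chosen at the start. Runs where it is not split contribute equally to both games. Two cases remain.

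*Case 1: $c$ is invisible at the end.* We build an adversary that creates two unsplit gates $c^0,c^1$, carrying the two definitions of $c$. Wherever $c$ is a leaf, it uses $c^0$ in definition $0$ and $c^1$ in definition $1$. It answers a test on $c$ positively if either copy passes.

In game $b$, the copy $c^{1-b}$ influences only tests and refusals. By (I4), some query equals its value with probability at most $N\gamma$. Otherwise the original adversary sees exactly its game $b$.

The newly split gates have rank less than $j$, and keep their keys. They are not readable, because $c$ is invisible. The induction hypothesis applies.

*Case 2: $c$ is visible at the end.* Then $c$ has the same key $k$ in both definitions, $c$ is never opened, and $\mathsf{sk}(k)$ is invisible. Guess $k$ at the start.

In each of the two games, replace every leaf $\mathsf{sk}(k)$ by a string of zeros of the same length. The affected gates have rank less than $\mathrm{rank}(k)\le j$, keep their keys, and are not readable. By the induction hypothesis, each replacement has a negligible effect.

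An IND-CCA2 adversary for $k$ can simulate the two resulting games. It obtains $c$ from its left-right oracle, and computes all other values itself, except $\mathsf{sk}(k)$. It forwards decryptions under $k$ to its oracle, which is legal because the value of $c$ is refused. It answers tests on $\mathsf{sk}(k)$ negatively, which is correct except with negligible probability by a). This completes the induction.

*c) Guessing in the Strict Game:* Guess the target item $x$ at the start. At the end, test the proposed value, and output $1$ if it is correct and $x$ is invisible. Use the original definitions as definitions $0$, and choose definitions $1$ as follows.

- If $x$ is not a public key, replace each leaf $x$ by zeros.
- If $x=\mathsf{pk}(k)$, replace $k$ throughout the definitions by a new key of the same rank.

The run is admissible whenever $x$ is invisible. In the second case, this is because $\mathsf{sk}(k)$ and all gates with key $k$ are then invisible too. By b), it suffices to bound the success probability in game $1$.

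If $x$ is a nonce, a gate or a public key, its randomness now influences only tests and refusals. A first hit has negligible probability, by uniformity or by (I4). Note that a hit $w$ on $\mathsf{sk}(k)$ gives a hit $\mathrm{key}(w)$ on $\mathsf{pk}(k)$. If $x$ is a secret key, a) applies.

*d) The Ordinary Game:* The ordinary and strict games coincide until a decryption query equals the value of an invisible gate. Stopping at a random query and applying c) shows that this has negligible probability. Both lemmas follow. ∎

## VII. Renaming and the Lifting Theorem

Let $P_0$ and $P_1$, called *left* and *right*, be symbolically equivalent and of depth at most $D$. Fix a PPT attacker $\mathcal A$, and take $\eta\ge\eta_0$. The objects of a protocol are its nonces, keys and ciphertexts. Let $N$ be a polynomial bound on their number.

### A. The Simulator

The simulator runs $\mathcal A$, maintains a symbolic execution of each protocol, and plays the circuit game. It records a string for each number of the view. It parses an input $w$ from $\mathcal A$ by the first applicable rule:

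1. If $w$ is a pair, parse its components.
2. If $w$ is a Boolean or a recorded string, return the corresponding leaf.
3. If $w$ is a ciphertext and $\mathrm{key}(w)$ is recorded for a visible protocol public key, submit $w$ for decryption. If the answer is a string other than $\mathsf{false}$, parse it and introduce a forged ciphertext with that plaintext.
4. In all remaining cases, introduce a junk item.

A new item is recorded with the value $w$. By (I3), parsing takes polynomial time, and the new item has its formal length, where junk variables take their actual lengths.

The result is a move, which the simulator plays against both protocols. It then creates objects in the circuit, as specified below, and only afterwards processes the outputs. The two views stay equal, whatever strings the circuit game returns. We call left and right protocol items with the same number *partners*. Partners become visible together and have the same length.

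To process the outputs, the simulator shows an item representing each new pair of partners, and records its value. It obtains the coins of openings with $\mathrm{open}$, and assembles its answer from the view. Definition 2 and (I3) ensure that it runs in polynomial time.

### B. The Hybrid Circuits

The *left circuit* contains the left objects. Each ciphertext is defined by its own key and plaintext, except that Booleans and already visible leaves become literals. Definition 3 gives the rank conditions.

A *couple* $(x,x')$ consists of a left and a right object of the same kind, and of the same length if they are ciphertexts. It is *formed* in the step that creates the later of the two. It is *visible* if its components are partners, or, for keys, if their public keys are. Visible couples form a partial bijection. A visible couple of ciphertexts is *readable* if its components are.

A couple of ciphertexts is *matched* if, when it is formed, the two plaintexts have the same shape, and each leaf carries one of the following:

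- the same Boolean on both sides;
- two visible items with the same number;
- two invisible items of the same type, whose objects form a couple.

A couple that ever becomes readable is matched. Indeed, its plaintexts are then equal in the view, and partners become visible together.

The *middle definition* of a couple of ciphertexts uses the couple of their keys. If the couple is matched, its plaintext is the common tree, with a literal in the first two cases and the item of the corresponding couple in the third. Otherwise, its plaintext is a string of zeros of the right length.

Number the objects of each side in order of creation. The *position* of a couple $(x,x')$ is $(\rho,i,i')$, where $i,i'$ are these numbers. Here $\rho=\mathrm{rank}(x)$ for ciphertexts, and $\rho=D+1$ otherwise. Order the $(D+1)N^2$ possible positions lexicographically. The rank conditions give:

$(*)$ *If the definition of a left gate $y$ mentions an object $x$, then every couple with left component $y$ precedes every couple with left component $x$.*

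Let $S$ be an initial segment of positions, and write $e\in S$ when the position of $e$ is in $S$. The *representative* $\bar e$ of a couple $e$ is $e$ itself if $e\in S$, and its left component otherwise.

The game $H_S$ contains the left circuit, and one more object for each $e\in S$, with the rank of its left component. Gates in $S$ have their middle definitions, with each couple replaced by its representative. Commands concerning a visible couple $e$ are addressed to $\bar e$.

**Lemma 5.** *In $H_S$, after each step, the visible items are exactly those representing partners. Every readable gate represents a readable couple.*

*Proof.* Items representing partners are shown, and no command directly makes another item visible. It remains to check closure. The map $e\mapsto\bar e$ is injective on visible couples.

Let $e$ be a visible couple of ciphertexts, with key couple $f$. Then $f$ is visible. The key of $\bar e$ is $\bar f$, by definition if $e\in S$, and by $(*)$ otherwise. Partner secret keys likewise have partner public keys. This gives rule 2.

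If $\bar e$ is opened, or its secret key represents partners, then injectivity shows that $e$ is readable. Hence $e$ is matched, and the protocol items at its leaves are partners. The non-literal leaves of $\bar e$ represent these partners, again by definition or by $(*)$. This gives rule 3 and the last claim. ∎

In particular, the decryptions requested by the parser are never refused.

**Lemma 6.** *The probabilities that $\mathcal A$ outputs $1$ in $H_\emptyset$ and against $P_0$ differ negligibly.*

*Proof.* In $H_\emptyset$, left items are computed by the implementation from the values of their plaintexts. Consider two events:

1. two left protocol items have the same value;
2. for an attacker item with value $w$, either $w$ or $\mathrm{key}(w)$ is the value of a left protocol item that is invisible, or not yet created, when $w$ is parsed.

By (I1), (I2) and (I4), the first event is negligible, and so is the second for items not yet created. For invisible items, stop at a random parsed string and apply Lemmas 4 and 5.

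Outside these events, the parser gives attacker items values distinct from all others, and never a pair or a Boolean. It checks their decryptions under visible keys. Their decryptions under all other protocol keys are $\mathsf{false}$, by (I2). The assignment is therefore faithful, and Lemma 1 applies. ∎

**Lemma 7.** *Let $S'$ extend $S$ by one position. The output probabilities of $H_S$ and $H_{S'}$ differ by a sum of three differences $p_0-p_1$ as in Lemma 3, for PPT adversaries given that position.*

*Proof.* Let $e=(x,x')$ be the couple at the new position, if it is ever formed. The position determines the index of $x$ in advance.

Let $K$ be the variant of $H_{S'}$ in which $e$ is a *twin* of $x$. This means that it is created along with $x$, with the same definition and independent randomness. Unused objects have no effect in the ordinary game, so we add the twin to $H_S$ as well. We compare $H_S$ and $K$ in two cases.

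*The couple $e$ never becomes visible.* The two games issue the same show, open and decrypt commands. Their definitions differ only in gates of $S$ that mention $e$. By Lemma 5, such a gate is invisible if $e$ is its key, and is not readable if $e$ gives one of its leaves. Taking the definitions of $H_S$ and of $K$ as the two sides gives an admissible run.

*The couple $e$ becomes visible.* Then no other couple with left component $x$ does. Exchange the names of $x$ and its twin in $K$, which does not change the distribution. The show, open and decrypt commands now agree with those of $H_S$. The definitions differ only in two kinds of gates.

- Gates of $S$ that mention a couple $(x,x'')\notin S'$. That couple is never visible, so the previous argument applies.
- Left gates that mention $x$. By $(*)$, all their couples lie in $S$. These gates represent no couple, so they are invisible by Lemma 5.

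The run is again admissible.

It remains to compare $K$ with $H_{S'}$. The twin is unused until $e$ is formed, so its creation can be delayed until then. The games now differ only if $e$ is a gate, and only in its definition. By $(*)$, its middle definition uses left objects as representatives. In particular, both definitions have the same key.

If $e$ is matched, the only difference is that some visible items are replaced by their values. This changes neither values nor visibility. If $e$ is not matched, it is never readable, and we obtain a third admissible comparison. ∎

*Proof of Theorem 1.* Statement 3 implies statement 1 by Section III-A, and statement 1 implies statement 2 by Lemma 2. Assume statement 2.

By Lemmas 3, 6 and 7, with the position drawn at random, the execution of $\mathcal A$ against $P_0$ is indistinguishable from $H_S$ for the full segment $S$. In that game the left circuit is unused, and only the couples with their middle definitions matter.

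This description is symmetric in left and right, apart from the ranks, which do not affect any value. The same argument, with the ranks of $P_1$, therefore reaches the same game from $P_1$. Statement 3 follows. ∎

**Remark 1.** Let $N$ also bound the number of commands. Each level of the induction in Section VI costs a factor $O(N^2)$. The remaining steps cost a polynomial whose degree does not depend on $D$. The total loss is $N^{O(D)}$.

## VIII. Failure at Unbounded Depth

We now prove Theorem 2. Let
$$L(m)=\min\big(m,\lfloor(d(m)-1)/2\rfloor\big).$$
This function is positive for $m\ge1$, and tends to infinity.

### A. A Key Backup Protocol

The protocol $P_b$ answers $\mathsf{false}$ until it receives $\mathsf{true}$, say at step $m$. It then sets $L=L(m)$, and generates a server key $k_0$ and two nonces $s_0,s_1$.

It creates $L$ *layers* of $m$ *accounts*. Account $(i,j)$ has two *devices* $(i,j,0)$ and $(i,j,1)$, and each device $u$ has a key $k_u$. Encryption to an account uses both of its keys, with fresh coins each time:
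$$W_{i,j}(x)=\big\{\{x\}_{\mathsf{pk}(k_{i,j,0})}\big\}_{\mathsf{pk}(k_{i,j,1})}.$$

A device $u$ of layer $1$ has one *backup*, namely $\{\mathsf{sk}(k_u)\}_{\mathsf{pk}(k_0)}$. A device $u$ of layer $i>1$ has the $m$ backups $W_{i-1,j}(\mathsf{sk}(k_u))$, for $j\le m$. The protocol proceeds as follows.

1. It outputs the *board*: the nonces $s_0,s_1$, all public keys, all backups, and the final entries $W_{L,j}(s_b)$ for $j\le m$.
2. The server answers one input $x$. It returns $\mathsf{false}$ if $x$ is a backup of layer $1$, and $\mathsf{dec}(x,\mathsf{sk}(k_0))$ otherwise.
3. One step is devoted to each account. Device $1$ is corrupted if the input is $\mathsf{true}$, and device $0$ otherwise. This outputs its secret key and the openings of all encryptions in its backups.
4. The server answers one more input, as in phase 2. All later outputs are $\mathsf{false}$.

Give rank $1$ to $k_0$ and to the encryptions under it. Give rank $2i$ to the keys of layer $i$ and to the outer encryptions of $W_{i,j}$, and rank $2i+1$ to the inner ones. No object exists before step $m$. Hence the depth over $q$ steps is at most $d(q)$.

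**Lemma 8.** *For every $q$, the formula $\phi_q(P_0)\sim\phi_q(P_1)$ is derivable in $\mathsf{Ax}^+$.*

*Proof.* The server's comparisons do not affect later control flow, so R removes them from the decision trees of later steps. The remaining choices are tests $\mathsf{eq}(g_i(t_1,\dots,t_{i-1}),\mathsf{true})$. In chronological order, pull each one to the top with R and apply CS. The conditions added by CS are functions of the frame, so FA and duplication remove them.

We are left with branches in which $m$ and the corruptions are fixed. If no board is output, the two frames are identical constants. Otherwise, choose an uncorrupted device in each account, and call it *safe*. Let $k_*$ and $s_*$ be fresh names.

First, replace $\mathsf{sk}(k_u)$ by $\mathsf{sk}(k_*)$ in the backups of the safe devices of layer $1$. This is a CCA2 step for $k_0$. The coins of these backups are never revealed, and $\mathsf{sk}(k_0)$ occurs only in the server's decryptions. Each decryption lies in the else branch of all the required guards, so R turns it into a guarded decryption. For the second one, we first pull the server's earlier comparisons out of its argument. FA and duplication then reduce the goal to a CCA2 instance.

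Suppose that layer $i-1$ has been treated. Its safe keys now occur only as public keys. For each $j$, apply CCA2 to the safe key of account $(i-1,j)$, and replace $W_{i-1,j}(\mathsf{sk}(k_u))$ by $W_{i-1,j}(\mathsf{sk}(k_*))$ for all safe $u$ of layer $i$. If the safe key is the inner key, the outer encryption is handled by FA. If it is the outer key, the inner ciphertexts are the challenge plaintexts. The server's decryptions are now part of the context, and are handled by FA.

After layer $L$, replace $s_b$ by $s_*$ in the final entries in the same way. The resulting frame does not depend on $b$. Transitivity and symmetry conclude. ∎

### B. The Implementation

By Appendix A, we have a pseudorandom generator, a pseudorandom function $F$, and a perfectly correct IND-CCA2 scheme $(\mathcal G,\mathcal E,\mathcal D)$. This scheme has $\eta$-bit seeds and coins, public keys of fixed length, and additive ciphertext lengths, and it satisfies (I4).

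Expand a name $k$ pseudorandomly into a key $\kappa$ for $F$ and a seed for $\mathcal G$. Let $(p,s)$ be the resulting key pair. With four distinct tags $\tau_1,\dots,\tau_4$ of length $\eta+1$, set
$$\langle x,y\rangle=\tau_1\|\mathrm{len}(x)\|x\|y,\qquad \mathsf{pk}(k)=\tau_2\|p,$$
$$\mathsf{sk}(k)=\tau_3\|k,\qquad \{x\}^r_{\mathsf{pk}(k)}=\tau_4\|p\|0\|\mathcal E(p,x;r),$$
where $\mathrm{len}(x)$ is the length of $x$ written on $\eta$ bits.

*Ordinary decryption* maps $\tau_4\|p\|0\|y$ to $\mathcal D(s,y)$. It returns $\mathsf{false}$ on rejection and on all other strings. The algorithm $\mathsf{dec}$ agrees with it, except on strings $w=\tau_4\|p\|1\|y$.

There, it reads $y$ as a possibly padded *request*. It returns the answer, padded with zeros to length $|w|-\ell_{enc}$. It returns $\mathsf{false}$ if the request is malformed, fails, or has an answer that does not fit.

From now on, $m$ is the power of two in $[\eta,2\eta)$, and $L=L(m)$. A *candidate board* $B$ has the shape of a board for these parameters, has server key $\mathsf{pk}(k)$, and has pairwise distinct backups in layer $1$. Its entries are otherwise arbitrary strings.

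A *certificate* for a device consists of a key name and coins that reproduce its public key and all its backups, using the public keys listed on $B$. A device is *honest* if it has a certificate. An account is honest if both of its devices are.

We read $F_\kappa(B)$ as a bit $\beta_{i,j}$ for each account, and a starting index $a_i\in\{1,\dots,m\}$ for each layer. There are two requests.

- $\mathrm{ask}(B)$ returns $F_\kappa(B)$.
- $\mathrm{recover}(B,O)$ checks that $O$ contains a certificate for every device $(i,j,\beta_{i,j})$. If so, it returns the result of the following *walk*.

The walk initially holds the server's secret key. In layer $i$, it tries the $m$ accounts in cyclic order, starting from $a_i$. To try an account, it takes the backup of each device that is addressed to the keys it holds, and applies ordinary decryption. The try succeeds if each result has the form $\mathsf{sk}(k')$, where $\mathsf{pk}(k')$ is the public key listed for that device.

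At the first success, the walk keeps these two keys and moves to the next layer. It fails if no try succeeds. After layer $L$, it decrypts the final entry addressed to its current account and returns the result.

The walk starts with the server's key, and so might seem to help an IND-CCA2 adversary. The next proof shows that its result almost never depends on any single ciphertext under that key.

**Lemma 9.** *This implementation is IND-CCA2 and regular.*

*Proof.* By the standard hybrid argument, it suffices to consider one challenge ciphertext $c^*$. Replace the seed of $\mathcal G$ by a uniform one, and $F_\kappa$ by a random function. Both changes have a negligible effect.

Next, modify the walk: once $c^*$ has been issued, a try in layer $1$ fails if one of its backups is $c^*$. The modified game can be simulated with the oracles of $(\mathcal G,\mathcal E,\mathcal D)$. Layer $1$ uses the decryption oracle only outside the challenge, and later layers use keys that the simulator has obtained. The advantage in the modified game is therefore negligible. It remains to show that the modification almost never changes an answer.

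Call $B$ *bad* if all devices $(i,j,\beta_{i,j})$ are honest and at least one of the following holds:

1. some layer has at most one honest account;
2. the account $(i,a_i)$ is dishonest for every $i\ge2$.

Honesty depends only on $B$, and the bits and indices are uniform when $B$ is first submitted. Let $f_i$ be the number of dishonest accounts in layer $i$. The selected devices of this layer are all honest with probability at most $2^{-f_i}$.

If condition 1 holds, then $B$ is bad with probability at most $2^{1-m}$. Otherwise, since $f2^{-f}\le1/2$ for all integers $f\ge0$, it is bad with probability at most
$$\prod_{i=2}^{L}\frac{f_i}{m}\,2^{-f_i}\le(2m)^{1-L}.$$
With $Q$ decryption queries, a bad board is thus submitted with probability at most
$$Q\big(2^{1-m}+(2m)^{1-L}\big).\tag{1}$$
This is negligible, since $m\ge\eta$ and $L$ tends to infinity.

Now suppose that $B$ is not bad and that the certificate check succeeds. Every layer has two honest accounts, and $(i,a_i)$ is honest for some $i\ge2$.

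The keys held by either walk always match the board. By perfect correctness, a try on an honest account therefore succeeds, unless the modification forbids it. It yields the keys named in the certificates, whichever account the walk came from.

The backups of layer $1$ are distinct, so the modification forbids at most one account. Both walks thus reach layer $i$. There they both stop at $(i,a_i)$ with the same keys, and they agree from then on. The answer is unchanged, which proves IND-CCA2 security.

Conditions (I1) to (I3) hold by construction. Ciphertexts inherit (I4) from $\mathcal E$. For public keys, (I4) follows from IND-CCA2 security, as shown in Appendix A. ∎

### C. The Attack

*Proof of Theorem 2.* Lemma 8 gives the first statement. For the second, use the implementation of Lemma 9.

The attacker obtains a board $B$ at step $m$. With overwhelming probability, it is a candidate board and $s_0\neq s_1$. The attacker sends $\mathrm{ask}(B)$ to the server, and corrupts the devices $(i,j,\beta_{i,j})$. Their secret keys and openings provide the certificates $O$. It then sends $\mathrm{recover}(B,O)$.

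Both requests have flag $1$, so they differ from all backups and the server decrypts them. Every account is honest, so the walk returns $s_b$. The attacker compares it with $s_0$ and $s_1$. ∎

**Remark 2.** Freeze $L$ to a constant, so that the depth is $D=2L+1$. The attack still succeeds, with $N=O(m^2)$ objects. By (1), every PPT single-challenge IND-CCA2 adversary with $Q$ decryption queries has advantage $O(Q\,N^{-(D-3)/4})+\mathrm{negl}(\eta)$. A reduction valid for all regular implementations must therefore lose a factor $N^{\Omega(D)}$, in queries or in advantage. This matches Remark 1 up to the constant in the exponent.

## IX. Related Works

The closest work in purpose is that of Baelde, Fontaine, Koutsos, Scerri and Vignon [5]. They add concrete bounds to the logic, and rewrite a large class of asymptotic proofs into proofs with exponentially better bounds. Comon, Jacomme and Scerri [7] reach unbounded replication through composition. These methods cover more primitives than Theorem 1, but require a proof or a decomposition of a suitable form. Theorem 1 requires only that the bounded formulas hold. Theorem 2 shows that no lifting method can cover all derivations of $\mathsf{Ax}^+$, even under regularity.

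Our proof passes through computational soundness, initiated in [1]. Lemma 2 follows the completeness idea of [18], and the parser follows [19]. Soundness for equivalence against active attackers is studied in [8] and [3], under restrictions that exclude adaptive disclosure of keys. The result of [2] lifts such restrictions for trace properties, using an assumption stronger than IND-CCA2.

Panjwani [20] handles adaptive corruptions for symmetric encryption, with a loss of order $n(2n)^l$ for key graphs of size $n$ and depth $l$. Jafargholi et al. [14] give a general method for such partial guessing. The induction of Lemma 3 uses these ideas. Sections VI and VII combine them with active attacks, openings, and a renaming that is chosen during the execution.

Kamath, Klein, Pietrzak and Walter [16] prove lower bounds for restricted black-box reductions in adaptive games on graphs. Our walk shares with their arguments the idea that a change should matter only when many ciphertexts are malformed. Letting the decryption algorithm check a selection of openings is an idea of Hofheinz and Rupp [13]; see also [12]. Those separations use algebraically correlated plaintexts. Ours uses only independent keys, nonces and their encryptions, so that the protocol can be written and proved in the logic. By Lemma 2, it also gives symbolically equivalent protocols without key cycles that a regular IND-CCA2 implementation distinguishes.

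## X. Conclusion

For regular IND-CCA2 implementations and protocols of bounded depth using honestly generated keys, bounded-session security already implies polynomial security. This holds with active attacks and adaptive corruptions. If the depth may grow at an unbounded, efficiently computable rate, even derivability of every bounded instance in $\mathsf{Ax}^+$ does not exclude a polynomial attack.

We leave three questions open. We do not know whether derivability in the transitivity-free set $\mathsf{Ax}$ suffices at unbounded depth, for regular implementations. We do not know whether Theorem 2 remains true when parties erase their coins. Finally, it would be useful to extend Theorem 1 to signatures, symmetric encryption and keys chosen by the attacker.

## References

[1] M. Abadi and P. Rogaway. Reconciling two views of cryptography. *J. Cryptology*, 15(2), 2002.

[2] M. Backes, A. Malik and D. Unruh. Computational soundness without protocol restrictions. *CCS*, 2012.

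[3] M. Backes, E. Mohammadi and T. Ruffing. Computational soundness results for ProVerif. *POST*, 2014.

[4] D. Baelde, S. Delaune, C. Jacomme, A. Koutsos and S. Moreau. An interactive prover for protocol verification in the computational model. *IEEE S&P*, 2021.

[5] D. Baelde, C. Fontaine, A. Koutsos, G. Scerri and T. Vignon. A probabilistic logic for concrete security. *CSF*, 2024.

[6] G. Bana and H. Comon-Lundh. A computationally complete symbolic attacker for equivalence properties. *CCS*, 2014.

[7] H. Comon, C. Jacomme and G. Scerri. Oracle simulation: a technique for protocol composition with long term shared secrets. *CCS*, 2020.

[8] H. Comon-Lundh and V. Cortier. Computational soundness of observational equivalence. *CCS*, 2008.

[9] R. Cramer and V. Shoup. Design and analysis of practical public-key encryption schemes secure against adaptive chosen ciphertext attack. *SIAM J. Comput.*, 33(1), 2003.

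[10] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *J. ACM*, 33(4), 1986.

[11] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28(4), 1999.

[12] D. Hofheinz, V. Rao and D. Wichs. Standard security does not imply indistinguishability under selective opening. *TCC*, 2016-B.

[13] D. Hofheinz and A. Rupp. Standard versus selective opening security: separation and equivalence results. *TCC*, 2014.

[14] Z. Jafargholi, C. Kamath, K. Klein, I. Komargodski, K. Pietrzak and D. Wichs. Be adaptive, avoid overcommitting. *CRYPTO*, 2017.

[15] S. Jeanteur, L. Kovács, M. Maffei and M. Rawson. Automated reasoning for indistinguishability in the CCSA. Cryptology ePrint Archive, 2026/1853.

[16] C. Kamath, K. Klein, K. Pietrzak and M. Walter. The cost of adaptivity in security games on graphs. *TCC*, 2021.

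[17] A. Koutsos. Deciding indistinguishability: decidability of a sound set of inference rules for computational indistinguishability. arXiv:1811.06936; *CSF*, 2019.

[18] D. Micciancio and B. Warinschi. Completeness theorems for the Abadi-Rogaway language of encrypted expressions. *J. Computer Security*, 12(1), 2004.

[19] D. Micciancio and B. Warinschi. Soundness of formal encryption in the presence of active adversaries. *TCC*, 2004.

[20] S. Panjwani. Tackling adaptive corruptions in multicast encryption protocols. *TCC*, 2007.

## Appendix A. The Base Scheme

Start from any perfectly correct IND-CCA2 scheme. It yields one-way functions, and hence pseudorandom generators and functions [11], [10]. We use a generator to expand an $\eta$-bit seed into the coins of key generation, and pad public keys to a fixed length.

To encrypt $x$, split the $\eta$ coins into two halves $z$ and $z'$. Encrypt $z$ with the given scheme, using coins expanded from $z'$, and pad the result canonically to a fixed length. Expand $z$ into a pad for $x$ and a key for a pseudorandom function. Append the masked plaintext, and an $\eta$-bit tag computed on it with that function. Decryption rejects a wrong padding or a wrong tag.

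This combines a chosen-ciphertext secure key encapsulation with a one-time chosen-ciphertext secure symmetric scheme. Such a combination is IND-CCA2 [9]. It is perfectly correct and has a fixed additive overhead. Its decryption either rejects or returns a string of the corresponding length.

For a fixed key, a ciphertext determines $z$. Each ciphertext therefore has probability at most $2^{-\lfloor\eta/2\rfloor}$, which gives (I4) for ciphertexts.

Finally, in any perfectly correct IND-CCA2 scheme, two independent public keys collide with negligible probability. Otherwise, an adversary could generate its own key pair, and decrypt the challenge whenever the public keys agree. The largest probability of a public key is at most the square root of this collision probability. This gives (I4) for keys.
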